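# Interior-point methods keep their √n complexity for SDO with trace-convex polynomial objectives of any fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the \(\sqrt n\) iteration bound of interior-point methods from convex quadratic semidefinite optimization to objectives of any fixed degree. The objective is a convex quadratic function plus \(\operatorname{Tr}p(L_1(X),\dots,L_k(X))\). The \(L_j\) are arbitrary affine maps on symmetric matrices of order \(n\), and \(p\) is a noncommutative polynomial whose trace is convex on matrices of every order. For fixed \(k\) and fixed degree, from a strictly feasible start in a wide neighbourhood of the central path, the method finds an \(\varepsilon\)-optimal point in \(O(\sqrt n\log(nB/\varepsilon))\) iterations, where \(B\) bounds the magnitude of the data. An iteration costs \(O(n^6)\) real arithmetic operations, as in the dense quadratic case. No self-concordance, strict convexity or sum-of-squares certificate is assumed.

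## 1. Introduction

Interior-point methods (IPMs) solve semidefinite optimization (SDO) problems in a number of iterations governed by the order \(n\) of the matrices, although there are about \(n^2/2\) unknowns. The same holds for convex quadratic SDO (CQSDO) [1–3]. In particular, Xie, Luo and Hu [1] obtained the small-update bound \(O(\sqrt n\log(n/\varepsilon))\) with a trigonometric kernel function. Their quadratic term \(\sum_i\operatorname{Tr}(XH_i^TXH_i)\) is the trace of a polynomial in matrices. This suggests asking whether the bound needs degree two, or whether the trace structure is enough.

Convexity of a polynomial alone does not give such a bound through barrier theory. The universal barrier [4] gives order \(n\) iterations per halving of the gap. Bubeck et al. [5, Lemma 11] showed that every self-concordant barrier for the unit ball of \(\ell_q^N\), \(q>2\), has parameter \(\Omega(N^{1-2/q})\). For \(N=n(n+1)/2\) and \(q>4\) this is much larger than \(n\). Slot, Steurer and Wiedmer [6] minimize general convex polynomials by the ellipsoid method, and Zhang [7] gives an IPM for cubics.

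Barriers with parameter \(O(n)\) are known for many trace functions under operator monotonicity or operator convexity conditions [8–11]. Among polynomials these conditions allow only degree two; compare [12]. Special objectives of higher degree, such as Schatten norms, have semidefinite representations [13]. Polynomials that are merely *trace-convex* form a much larger class, studied in [14, 15]. It contains all convex univariate polynomials and the powers \((z_1^2+\dots+z_k^2)^r\), and it is closed under sums and linear substitutions. It also contains
\[
(z_1^2+\dots+z_k^2)^2+q(z_1,\dots,z_k)
\]
for every homogeneous noncommutative quartic \(q\) whose coefficients have absolute sum at most \(1/3\). Indeed, in a direction \(H\), the trace of the first term has second derivative at least \(4\sum_{i,j}\|Z_iH_j\|^2\), while that of a word of length four is at most \(12\max_{i,j}\|Z_iH_j\|^2\) in absolute value. We know of no earlier \(\sqrt n\) bound for the whole class in any degree above two.

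We prove such a bound in every degree (Theorem 4.7). If \(p\) is trace-convex in \(k\) letters, \(d\ge4\) is an even bound on its degree, and the starting point satisfies (7) below, then
\[
O\big(k^{d/4}\sqrt n\,\log(knB/\varepsilon)\big)
\]
iterations suffice, with a constant that depends only on \(d\).

The proof has two parts. First, we border the matrices with extra rows and columns. The resulting change in \(\operatorname{Tr}p\) is a monotone function of a positive semidefinite moment matrix of order \(O(n)\). This gives a quadratic model of the objective whose quality depends on \(n\) instead of \(n^2\). Second, we use the model to regularize the Newton system. The dual residual caused by the regularization is allowed to accumulate, and we show that it stays small on the relevant level set.

Several ingredients come from elsewhere. Lemma 2.2 is the truncated GNS construction used by McCullough [16] and Helton [17]. Estimates of the type in Lemma 2.1 appear in [18, 19]. Our choice of the model is motivated by Lewis positions [20]. Regularized Newton systems are used in [21], and the Cauchy–Schwarz bound on the length of a path follows [22].

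## 2. Properties of trace-convex polynomials

We write \(E\) for the identity matrix, \(A\bullet B=\operatorname{Tr}(A^TB)\), and \(\|\cdot\|\) for the Frobenius norm. The integer \(d\ge4\) is even. From here on, the constants in \(O(\cdot)\) and \(\lesssim\) depend only on \(d\), unless \(k\) is said to be fixed. We repeatedly use that all norms are equivalent on polynomials of degree at most \(d\) in one or two variables.

For a convex polynomial \(\varphi\) of degree at most \(d\) on a Euclidean space, put
\[
D_\varphi(x;u)=\varphi(x+u)-\varphi(x)-\langle\nabla\varphi(x),u\rangle,\qquad
\sigma_\varphi(x;u)=\varphi(x+u)+\varphi(x-u)-2\varphi(x).
\]
Both functions are convex in \(u\), and \(0\le D_\varphi\le\sigma_\varphi\).

**Lemma 2.1:** The following estimates hold.

(a) \(\nabla^2\varphi(x)[u,u]\lesssim D_\varphi(x;u)\), and \(\sigma_\varphi(x;tu)\lesssim(t^2+t^d)D_\varphi(x;u)\) for all real \(t\).

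(b) Both \(\sigma_\varphi(x;u+v)\) and \(\sigma_\varphi(x+v;u)\) are \(\lesssim\sigma_\varphi(x;u)+\sigma_\varphi(x;v)\).

(c) If \(\sigma_\varphi(x;u)\lesssim a\), \(\sigma_\varphi(x;v)\lesssim b\), \(0<a\le b\) and \(|s|\le1\), then
\[
\big|\langle\nabla\varphi(x+su)-\nabla\varphi(x)-s\nabla^2\varphi(x)u,\;v\rangle\big|\lesssim s^2\sqrt{ab}.
\]

*Proof.* (a) The polynomial \(t\mapsto D_\varphi(x;tu)\) has no constant or linear term. On \([0,1]\) it lies between \(0\) and \(D_\varphi(x;u)\). Hence all its coefficients are \(O(D_\varphi(x;u))\).

(b) By convexity and (a),
\[
D_\varphi(x;\pm u\pm v)\le\tfrac12D_\varphi(x;\pm2u)+\tfrac12D_\varphi(x;\pm2v)\lesssim\sigma_\varphi(x;u)+\sigma_\varphi(x;v).
\]
This gives the first estimate. The second follows from
\(\sigma_\varphi(x+v;u)=D_\varphi(x;v+u)+D_\varphi(x;v-u)-2D_\varphi(x;v)\).

(c) Let \(v'=\sqrt{a/b}\,v\). By (a), \(\sigma_\varphi(x;v')\lesssim a\). By (b), the polynomial \(D_\varphi(x;su+tv')=\sum c_{ij}s^it^j\) is \(O(a)\) on \([-1,1]^2\), so \(|c_{ij}|\lesssim a\). The inner product in the statement equals \(\sqrt{b/a}\sum_{i\ge2}c_{i1}s^i\). ∎

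Let \(p\) be a real polynomial of degree at most \(d\) in noncommuting letters \(z_1,\dots,z_k\). For a tuple \(Z\in(\mathbb S^r)^k\) of real symmetric matrices, put \(F(Z)=\operatorname{Tr}p(Z)\). We assume throughout that \(p\) is **trace-convex**, meaning that \(F\) is convex on \((\mathbb S^r)^k\) for every \(r\ge1\).

Let \(J\) be the set of nonempty words of length at most \(d/2\), let \(a^*\) be the reversal of a word \(a\), and set
\[
\nu=|J|\,n=(k+k^2+\dots+k^{d/2})\,n.
\]
We view a matrix in \(\mathbb S^\nu\) as an array of \(n\times n\) blocks indexed by \(J\times J\). Let \(\mathcal H\) be the subspace of matrices whose \((a,b)\) block depends only on the word \(a^*b\), and let \(\mathcal C=\mathcal H\cap\mathbb S^\nu_+\).

A *border* is a pair \((U,Y)\) with \(U\in(\mathbb R^{n\times r})^k\) and \(Y\in(\mathbb S^r)^k\) for some \(r\). Let \(K\) be the \(r\times\nu\) matrix whose block column with index \(wz_j\) is \(w(Y)U_j^T\). The *moment matrix* of the border is
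\[
Q(U,Y)=K^TK\in\mathcal C .
\]
Its blocks are all the matrices \(U_i\,w(Y)\,U_j^T\) with \(|w|\le d-2\).

**Lemma 2.2:** Every positive definite \(R\in\mathcal H\) is the moment matrix of a border. There is an explicit \(R_0\in\mathcal H\) with \(R_0\succ0\) and \(\|R_0\|,\|R_0^{-1}\|\lesssim\nu^{O(1)}\). In particular, positive definite matrices are dense in \(\mathcal C\).

*Proof.* Give \(\mathcal V=\mathbb R^J\otimes\mathbb R^n\) the inner product defined by \(R\). Let \(\mathcal V_0\) be spanned by the vectors \(a\otimes x\) with \(|a|<d/2\). Define \(Y_j(a\otimes x)=z_ja\otimes x\) on \(\mathcal V_0\). Since \((z_ja)^*b=a^*(z_jb)\), we have \(\langle Y_jy,y'\rangle=\langle y,Y_jy'\rangle\) for \(y,y'\in\mathcal V_0\). Thus \(Y_j\) extends to a symmetric operator on \(\mathcal V\): its first block column with respect to \(\mathcal V_0\oplus\mathcal V_0^\perp\) can be completed symmetrically. Put \(U_j^Tx=z_j\otimes x\). Then \(w(Y)U_j^Tx=wz_j\otimes x\) whenever \(wz_j\in J\). In an orthonormal basis of \(\mathcal V\), this gives \(Q(U,Y)=R\).

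For \(R_0\), use the standard inner product. Let \(s_j\) map \(a\otimes x\) to \(z_ja\otimes x\), or to zero if \(|a|=d/2\). Take \(Y_j=s_j+s_j^T\) and \(U_j^Tx=z_j\otimes x\). Then \(K=E+N\), where \(N\) strictly lowers word length and \(\|N\|\lesssim\nu\). Since \(N^{d/2}=0\), the matrix \(R_0=K^TK\) has the stated properties. ∎

**Lemma 2.3:** There is a function \(\Theta_Z(R)\), polynomial in \((Z,R)\in(\mathbb S^n)^k\times\mathcal H\), with \(\Theta_Z(0)=0\) and of degree at most \(d/2\) in \(R\), such that every border satisfies
\[
F\left(\begin{pmatrix}Z_j&U_j\\U_j^T&Y_j\end{pmatrix}_{j\le k}\right)=F(Z)+F(Y)+\Theta_Z\big(Q(U,Y)\big).\tag{1}
\]
For \(R,Q\in\mathcal C\), the function
\[
(Z,a,b)\mapsto F(Z)+\Theta_Z(a^2R+b^2Q)\tag{2}
\]
is a convex polynomial of degree at most \(d\). For \(Z,u\in(\mathbb S^n)^k\),
\[
\Theta_Z\big(Q(u,Z)\big)=\sigma_F(Z;u).\tag{3}
\]

*Proof.* Expand the trace of a product of bordered matrices as a sum over closed walks on the two block indices. The two constant walks contribute \(F(Z)+F(Y)\). Rotate every other walk cyclically so that it starts at the first index. Its contribution is then the trace of a product of matrices \(Z_j\) and of between \(1\) and \(d/2\) factors \(U_iw(Y)U_j^T\) with \(|w|\le d-2\). Replacing these factors by the corresponding blocks of \(R\) defines \(\Theta_Z(R)\) and proves (1).

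Suppose that \(R,Q\succ0\) are realized by borders \((U,Y)\) and \((U',Y')\). The border \(([aU\;\;bU'],\,Y\oplus Y')\) has moment matrix \(a^2R+b^2Q\). By (1), the function (2) differs by a constant from \(F\) composed with an affine map. It is therefore convex and of degree at most \(d\). The general case follows by density.

Finally, one orthogonal change of basis turns every \(\begin{pmatrix}Z_j&u_j\\u_j&Z_j\end{pmatrix}\) into \((Z_j+u_j)\oplus(Z_j-u_j)\). Together with (1), this gives (3). ∎

Below, \(\nabla\Theta_Z(R)\in\mathcal H\) denotes the gradient with respect to \(R\).

**Lemma 2.4:** Let \(R,Q\in\mathcal C\) and \(0\le t\le1\).

(a) \(0\le\Theta_Z(R)\le\Theta_Z(R+Q)\). Moreover, \(\Theta_Z(tR)\le\sqrt t\,\Theta_Z(R)\).

(b) \(0\le\nabla\Theta_Z(R)\bullet Q\lesssim\Theta_Z(R)+\Theta_Z(Q)\).

(c) \(\Theta_{Z'}(R)\lesssim\Theta_Z(R)+\sigma_F(Z;Z'-Z)\).

*Proof.* Let \(\varphi\) be the function (2). It is convex, and it is even in each of \(a\) and \(b\). This gives (a).

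The second derivative of \(\varphi\) with respect to \(b\) at \((Z,1,0)\) is \(2\nabla\Theta_Z(R)\bullet Q\). It is nonnegative, and by Lemma 2.1(a) it is \(\lesssim\Theta_Z(R+Q)\). Lemma 2.1(b) at \((Z,0,0)\) gives \(\Theta_Z(R+Q)\lesssim\Theta_Z(R)+\Theta_Z(Q)\), which proves (b).

For (c), note that \(\sigma_\varphi((Z,0,0);(0,1,0))=2\Theta_Z(R)\), and move the base point to \((Z',0,0)\) by Lemma 2.1(b). ∎

The next lemma bounds the nonlinear function \(\Theta_Z\) by a linear one, under a single matrix inequality of order \(\nu\).

**Lemma 2.5:** Let \(R,Q\in\mathcal C\) and \(Q\preceq R\). Then
\[
\Theta_Z(R+Q)-\Theta_Z(R)\lesssim\nabla\Theta_Z(R)\bullet Q,\tag{4}
\]
\[
\Theta_Z(Q)\lesssim\int_0^1\nabla\Theta_Z(sR)\bullet Q\,ds.\tag{5}
\]

*Proof.* We have \(R-Q\in\mathcal C\). Put
\[
\chi(a,b)=\Theta_Z\big(a^2(R-Q)+b^2Q\big)-\Theta_Z\big(a^2(R-Q)\big).
\]
This polynomial has degree at most \(d\). It is convex and even in \(b\), and it vanishes at \(b=0\). Hence, for \(0\le b\le a\),
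\[
0\le\chi(a,b)\le\chi(a,a)\le a\,\partial_b\chi(a,a)=2a^2\,\nabla\Theta_Z(a^2R)\bullet Q.\tag{6}
\]
By Lemma 2.4(a), the left side of (4) is at most \(\chi(1,\sqrt2)\). By Lemma 2.1(a), this is \(\lesssim\chi(1,1)\). Now (6) gives (4).

Let \(I\) be the integral in (5). Its integrand is a nonnegative polynomial on \([0,1]\), so it is \(O(I)\) there. By (6), \(|\chi|\lesssim I\) on the triangle \(0\le b\le a\le1\). Equivalence of norms gives \(\Theta_Z(Q)=\chi(0,1)\lesssim I\). ∎

## 3. Regularized IPMs for trace-convex polynomial SDO

### 3.1. The problem

Let \(\Omega:\mathbb S^n\to\mathbb S^n\) be self-adjoint and positive semidefinite. Let \(L=(L_1,\dots,L_k):\mathbb S^n\to(\mathbb S^n)^k\) be affine, with linear part \(L'\). We study
\[
(P)\qquad\min\Big\{f(X):=C\bullet X+\tfrac12X\bullet\Omega(X)+F(L(X)):\ A_i\bullet X=b_i\ (i\le m),\ X\succeq0\Big\},
\]
where the \(A_i\) are linearly independent. The case \(p=0\) is CQSDO. Put \(\mathcal N=\{v\in\mathbb S^n:A_i\bullet v=0,\ i\le m\}\).

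As in [1], we assume that a point near the central path at \(\mu=1\) is given. Precisely, \(X^0\succ0\) is feasible and
\[
S^0=\nabla f(X^0)-\sum_iy_i^0A_i,\qquad \tfrac12E\preceq (X^0)^{1/2}S^0(X^0)^{1/2}\preceq2E.\tag{7}
\]
Let \(B\ge2\) bound the absolute values of the coefficients of \(p\), and let it satisfy \(S^0\succeq E/B\) and \(\|L_j(X)\|\le B(1+\|X\|)\) for all \(j\) and \(X\).

By convexity, every feasible \(X\) satisfies
\[
S^0\bullet X\le f(X)-f(X^0)+2n.\tag{8}
\]
The level sets are therefore compact. We fix an optimal solution \(X^*\) and write \(f^*=f(X^*)\).

### 3.2. The path of an outer iteration

The method keeps a feasible \(X\succ0\) and an estimate \(S\succ0\) of \(X^{-1}\). Each outer iteration halves \(\mu\), stores the current pair as \((\bar X,\bar S)\), and defines
\[
g(X)=f(X)/\mu-\tfrac12\bar S\bullet X.
\]
It then approximately follows the feasible minimizers of \(\bar S\bullet X+t\,g(X)-\log\det X\) as \(t\) increases from \(0\) to \(1\). These minimizers are characterized by \(XS=E\) and the vanishing of the residual
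\[
r(v)=\big(S-\bar S-t\nabla g(X)\big)\bullet v,\qquad v\in\mathcal N.\tag{9}
\]
The residual is zero at the start of the outer iteration. We keep \(XS\) close to \(E\), but we never correct \(r\).

### 3.3. The search directions

The method also keeps a positive definite \(R\in\mathcal H\), which is fixed during the inner iterations. With \(Z=L(X)\), define
\[
M_X[u,u]=\frac{u\bullet\Omega(u)}\mu+\Big(R^{-1}+\frac1\mu\int_0^1\nabla\Theta_Z(sR)\,ds\Big)\bullet Q(L'u,Z).\tag{10}
\]
This is a quadratic form in \(u\in\mathbb S^n\). By Lemma 2.4(b), each of its three terms is nonnegative.

Let \(0<\gamma\le\frac12\) and \(\eta=\gamma^3\). Put
\[
H[u,v]=(X^{-1}uX^{-1})\bullet v+\frac t\mu\nabla^2f(X)[u,v]+\gamma^2M_X[u,v],\qquad\|u\|_H=H[u,u]^{1/2}.
\]
The directions \(\Delta_c,\Delta_a\in\mathcal N\) solve one linear system with two right-hand sides:
\[
H[\Delta_c,v]=(X^{-1}-S)\bullet v,\qquad H[\Delta_a,v]=-\nabla g(X)\bullet v\qquad(v\in\mathcal N).\tag{11}
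\]
With \(\theta=\min\{\frac12,\eta/\|\Delta_a\|_H\}\) and \(\Delta=\Delta_c+\theta\Delta_a\), an *inner iteration* sets
\[
X_+=X+\Delta,\qquad S_+=X^{-1}-X^{-1}\Delta X^{-1},\qquad t_+=t+\theta.\tag{12}
\]

### 3.4. The calibration of \(R\)

Fix \(Z\) and \(\mu\). To *normalize* \(R\) means to divide it by \(\max\{1,\Theta_Z(R)/(\nu\mu)\}^2\). By Lemma 2.4(a), the result satisfies \(\Theta_Z(R)\le\nu\mu\).

A *calibration step* enlarges \(R\) in directions in which \(\Theta_Z\) grows slowly. For \(Q\in\mathcal H\), write \(\hat Q=R^{-1/2}QR^{-1/2}\). These matrices form a subspace \(\hat{\mathcal H}\) that contains \(E\). Let \(\Pi\) be the orthogonal projector onto it. Define \(G\in\hat{\mathcal H}\) by
\[
G\bullet\hat Q=\nabla\Theta_Z(R)\bullet Q/\mu\qquad(Q\in\mathcal H),
\]
and put \(\lambda=\operatorname{Tr}G\ge0\) and \(\xi=\nu/(\nu+\lambda)\). Starting from \(W=0\), apply \(1+\lceil2\lambda/\xi\rceil\) steps of the accelerated projected gradient method [23] to
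\[
\min_{W\succeq0}\ h(W)=\tfrac12\|P(W)\|^2,\qquad P(W)=E-G+\Pi W.\tag{13}
\]
With the resulting \(W\succeq0\), set
\[
P=P(W)+\xi E,\qquad R_+=R+\alpha R^{1/2}PR^{1/2},\qquad\alpha=\frac1{3\sqrt\nu}.
\]
A *round* consists of \(\lceil\tau/\alpha\rceil\) calibration steps followed by a normalization.

The constants \(\tau\), \(\ell\) and \(\gamma\) used by the algorithm depend only on \(d\). They are fixed, in this order, in Section 4.

**Algorithm 1**

**Step 0** Input \(0<\varepsilon\le1\), \(B\) and \(X^0\). Set \(X:=X^0\), \(S:=(X^0)^{-1}\), \(\mu:=1\) and \(R:=R_0\).

**Step 1** If \(4\nu\mu\le\varepsilon\), return \(X\). Otherwise set \(\mu:=\mu/2\), \(\bar X:=X\), \(\bar S:=S\) and \(t:=0\).

**Step 2** With \(Z=L(\bar X)\), normalize \(R\) and perform \(\ell\) rounds. On the first visit, perform \(\lceil\ell\log_2(\nu B)\rceil\) rounds instead.

**Step 3** Solve (11) and update \((X,S,t)\) by (12). If \(t<1\), repeat Step 3. Otherwise go to Step 1.

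## 4. The Analysis and Complexity of the Algorithm

We begin with the effect of one round.

**Lemma 4.1:** There are constants \(\tau,\kappa\ge1\) with the following property. Suppose that a round starts from \(R\succ0\) with \(\Theta_Z(R)\le\nu\mu\) and ends at \(\tilde R\). Then \(\tilde R\succ0\), \(\Theta_Z(\tilde R)\le\nu\mu\), and
\[
\tilde R^{-1}\bullet Q\le\tfrac12R^{-1}\bullet Q+\kappa\nu\qquad\text{for all }Q\in\mathcal C\text{ with }\Theta_Z(Q)\le\nu\mu.
\]
Each calibration step uses \(O(\nu)\) gradient steps.

*Proof.* Consider one calibration step. By Lemma 2.4(b), \(G\) has nonnegative inner product with every positive semidefinite element of \(\hat{\mathcal H}\). If \(G\ne0\), then \(E-G/\|G\|\) is such an element. Hence \(\|G\|\le\lambda\).

Since \(\operatorname{Tr}\Pi W=\operatorname{Tr}W\), problem (13) is coercive and has a solution \(W^*\). The gradient of \(h\) is \(P(W)\), which is \(1\)-Lipschitz. Thus \(P^*=P(W^*)\) satisfies \(P^*\succeq0\) and \(P^*\bullet W^*=0\). It follows that
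\[
\|P^*\|^2+G\bullet P^*=\operatorname{Tr}P^*\le\sqrt\nu\,\|P^*\|.
\]
Since \(G\bullet P^*\ge0\), we get \(\|P^*\|\le\sqrt\nu\) and \(G\bullet P^*\le\operatorname{Tr}P^*\le\nu\). Moreover,
\[
\|W^*\|\le\operatorname{Tr}W^*=\operatorname{Tr}P^*-\nu+\lambda\le\lambda.
\]

By [23, Theorem 4.4], \(j\ge1\) gradient steps give \(h(W)-h(W^*)\le2\|W^*\|^2/(j+1)^2\). On the other hand,
\[
h(W)-h(W^*)=P^*\bullet W+\tfrac12\|P(W)-P^*\|^2 .
\]
Our choice of \(j\) therefore ensures \(\|P(W)-P^*\|\le\xi\). Consequently,
\[
0\preceq\alpha P\preceq E,\qquad G\bullet P\le\nu+2\xi\lambda\le3\nu,\qquad P\bullet\hat Q\ge\operatorname{Tr}\hat Q-G\bullet\hat Q\quad(Q\in\mathcal C).
\]
The first two relations and (4) give \(\Theta_Z(R_+)-\Theta_Z(R)\lesssim\alpha\nu\mu\). The third, together with \((E+\alpha P)^{-1}\preceq E-\alpha P/2\), gives
\[
R_+^{-1}\bullet Q\le\Big(1-\frac\alpha2\Big)R^{-1}\bullet Q+\frac\alpha2\,G\bullet\hat Q.\tag{14}
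\]

Throughout the round we thus have \(\Theta_Z(R)\lesssim\tau\nu\mu\). By Lemma 2.4(b), \(\lambda\lesssim\tau\nu\), and \(G\bullet\hat Q\lesssim\tau\nu\) whenever \(\Theta_Z(Q)\le\nu\mu\). We iterate (14). The final normalization multiplies the inverse by \(O(\tau^2)\), so
\[
\tilde R^{-1}\bullet Q\lesssim\tau^2\big(e^{-\tau/2}R^{-1}\bullet Q+\tau\nu\big),
\]
where \(R\) is now the matrix at the start of the round. The implied constants do not depend on \(\tau\). A sufficiently large \(\tau\) gives the claimed inequality, and then \(\lambda/\xi=O(\nu)\). ∎

For \(0<\mu\le\frac12\), define
\[
\mathcal K_\mu=\{X\text{ feasible}:f(X)-f^*\le66\nu\mu\},\qquad T=\nu(\nu B^2)^d .
\]
We shall use the identity
\[
\sigma_f(X;u)=u\bullet\Omega(u)+\sigma_F(L(X);L'u).\tag{15}
\]

**Lemma 4.2:** Let \(X,X'\in\mathcal K_\mu\), \(v\in\mathcal K_\mu-\mathcal K_\mu\) and \(Q\in\mathcal C\). Then
\[
\sigma_f(X;v)\lesssim\nu\mu,\qquad\Theta_{L(X')}(Q)\lesssim\Theta_{L(X)}(Q)+\nu\mu,
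\]
\[
\|L_j(X)\|\lesssim\nu B^2,\qquad\operatorname{Tr}Q(L'v,L(X))\lesssim T.
\]

*Proof.* Optimality of \(X^*\) gives \(D_f(X^*;X-X^*)\le f(X)-f^*\). By Lemma 2.1(a), \(\sigma_f(X^*;X-X^*)\lesssim\nu\mu\) for every \(X\in\mathcal K_\mu\). The two parts of Lemma 2.1(b) then bound \(\sigma_f(X^*;v)\) and \(\sigma_f(X;v)\) in turn.

The second estimate follows from the first, (15) and Lemma 2.4(c).

By (8), \(\|X\|\le\operatorname{Tr}X\le35\nu B\), which gives the third estimate. Finally,
\[
\operatorname{Tr}Q(L'v,Z)=\sum_{wz_j\in J}\|w(Z)(L'v)_j\|^2
\]
has at most \(\nu\) terms. For \(Z=L(X)\), each is \(O((\nu B^2)^d)\). ∎

Let
\[
\mathcal T(X,\mu)=\{Q\in\mathcal C:\ \Theta_{L(X)}(Q)\le\nu\mu,\ \operatorname{Tr}Q\le T\}.
\]
We call \(R\) *calibrated at* \((X,\mu)\) if \(\Theta_{L(X)}(R)\le\nu\mu\) and \(R^{-1}\bullet Q\le3\kappa\nu\) for all \(Q\in\mathcal T(X,\mu)\). For such an \(R\), scaling \(Q\) by a constant and using Lemma 2.4(a) shows that
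\[
Q\in\mathcal C,\quad\Theta_{L(X)}(Q)\lesssim\nu\mu,\quad\operatorname{Tr}Q\lesssim T\quad\Longrightarrow\quad R^{-1}\bullet Q\lesssim\nu.\tag{16}
\]

**Lemma 4.3:** For a sufficiently large constant \(\ell\), Step 2 returns a matrix calibrated at \((\bar X,\mu)\) in each of the following cases:

(a) it is the first visit;

(b) the incoming \(R\) is calibrated at \((X',2\mu)\), and \(X',\bar X\in\mathcal K_{2\mu}\).

*Proof.* Let \(\rho\) be the supremum of \(R^{-1}\bullet Q\) over \(\mathcal T(\bar X,\mu)\) after the initial normalization. By Lemma 4.1, \(j\) rounds reduce this supremum to at most \(2^{-j}\rho+2\kappa\nu\).

In case (a), \(X^0\in\mathcal K_{1/2}\) by (8). The polynomial \(p\) has \(O(\nu^2)\) monomials. Lemmas 2.2 and 4.2 and the construction of \(\Theta\) give \(\Theta_{L(X^0)}(R_0)\le(\nu B)^{O(1)}\). Hence \(\rho\le(\nu B)^{O(1)}\).

In case (b), Lemma 4.2 gives \(\Theta_{L(\bar X)}(R)\lesssim\nu\mu\), so the normalization divides \(R\) by \(O(1)\). It also gives \(\Theta_{L(X')}(Q)\lesssim\nu\mu\) for \(Q\in\mathcal T(\bar X,\mu)\). By (16), \(\rho\lesssim\nu\). ∎

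We can now compare the form (10) with the objective from both sides.

**Lemma 4.4:** (a) If \(M_X[u,u]\le1\), then \(\sigma_f(X;u)\lesssim\mu\).

(b) If \(R\) is calibrated at \((\bar X,\mu)\) and \(\bar X,X\in\mathcal K_\mu\), then \(M_X[v,v]\lesssim\nu\) for all \(v\in\mathcal K_\mu-\mathcal K_\mu\).

*Proof.* Let \(Z=L(X)\).

(a) The matrix \(Q=Q(L'u,Z)\) satisfies \(R^{-1}\bullet Q\le1\), so \(Q\preceq R\). By (3), (5) and (10), \(\sigma_F(Z;L'u)=\Theta_Z(Q)\lesssim\mu\). Also \(u\bullet\Omega(u)\le\mu\). Now use (15).

(b) Let \(Q=Q(L'v,Z)\). By (3), (15) and Lemma 4.2, both \(v\bullet\Omega(v)\) and \(\Theta_Z(Q)\) are \(O(\nu\mu)\). Lemma 4.2 further gives
\[
\Theta_{L(\bar X)}(Q)\lesssim\nu\mu,\qquad\operatorname{Tr}Q\lesssim T,\qquad\Theta_Z(R)\lesssim\nu\mu.
\]
Thus \(R^{-1}\bullet Q\lesssim\nu\) by (16). By Lemma 2.4(a,b), \(\nabla\Theta_Z(sR)\bullet Q\lesssim\nu\mu\) for \(0\le s\le1\). ∎

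Call \((X,S)\) *centered* if \(X\) is feasible, \(X,S\succ0\), \(X\bullet S\le n\), and \(\|E-X^{1/2}SX^{1/2}\|\le\eta/2\). In the next two proofs, the implied constants do not depend on \(\gamma\).

**Lemma 4.5:** Let \(\gamma\) be sufficiently small, let \((X,S)\) be centered, and let \(0\le t<1\). Then \((X_+,S_+)\) is centered, \(X_+\preceq2X\), and
\[
g(X_+)\le g(X)-\frac{\eta^2}{4\theta}+\frac{2\theta}3.\tag{17}
\]
If the hypotheses of Lemma 4.4(b) also hold, then
\[
|r_+(v)-r(v)|\lesssim(\gamma^4+\theta\gamma^2)\sqrt\nu\qquad(v\in\mathcal K_\mu-\mathcal K_\mu).\tag{18}
\]

*Proof.* Since \(\|X^{-1/2}uX^{-1/2}\|\le\|u\|_H\), the first equation in (11) gives \(\|\Delta_c\|_H\le\eta/2\). Hence \(\|\Delta\|_H\le2\eta\le\frac14\).

Let \(\hat\Delta=X^{-1/2}\Delta X^{-1/2}\). Then
\[
X_+=X^{1/2}(E+\hat\Delta)X^{1/2},\qquad S_+=X^{-1/2}(E-\hat\Delta)X^{-1/2}.
\]
Both matrices are positive definite, and \(X_+\preceq2X\). Their product is similar to \(E-\hat\Delta^2\), and \(\|\hat\Delta^2\|\le4\eta^2\le\eta/2\). So the new pair is centered.

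Next, \(M_X[\Delta,\Delta]\le4\eta^2/\gamma^2=4\gamma^4\). By Lemma 4.4(a),
\[
\Delta=2\gamma^2u\quad\text{with}\quad\sigma_f(X;u)\lesssim\mu.\tag{19}
\]
By Lemma 2.1(a), both \(D_f(X;\Delta)\) and \(\nabla^2f(X)[\Delta,\Delta]\) are \(O(\gamma^4\mu)\).

With \(a=\|\Delta_a\|_H\), equation (11) gives
\[
\nabla g(X)\bullet\Delta\le-\theta a^2+\frac{\eta a}2\le-\frac{\eta^2}{2\theta}+2\eta^2 .
\]
The last inequality holds both when \(\theta=\eta/a\) and when \(\theta=\frac12\), \(a\le2\eta\). Thus, for a constant \(c\),
\[
g(X_+)-g(X)\le-\frac{\gamma^6}{2\theta}+c\gamma^4\le-\frac{\gamma^6}{4\theta}+c^2\gamma^2\theta .
\]
This proves (17) once \(c^2\gamma^2\le\frac23\).

For \(v\in\mathcal N\), equations (11) and (12) give
\[
(S_+-S)\bullet v=\theta\,\nabla g(X)\bullet v+\frac t\mu\nabla^2f(X)[\Delta,v]+\gamma^2M_X[\Delta,v].
\]
Substituting this into (9), we obtain
\[
r_+(v)-r(v)=\gamma^2M_X[\Delta,v]-\frac\theta\mu\nabla^2f(X)[\Delta,v]-\frac{t_+}\mu\big(\nabla f(X_+)-\nabla f(X)-\nabla^2f(X)\Delta\big)\bullet v .
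\]
Now let \(v\in\mathcal K_\mu-\mathcal K_\mu\). The first term is \(O(\gamma^4\sqrt\nu)\) by Cauchy–Schwarz and Lemma 4.4(b). By Lemmas 2.1(a) and 4.2, \(\nabla^2f(X)[v,v]\lesssim\sigma_f(X;v)\lesssim\nu\mu\), so the second term is \(O(\theta\gamma^2\sqrt\nu)\). The third term is \(O(\gamma^4\sqrt\nu)\) by (19) and Lemma 2.1(c), applied with \(s=2\gamma^2\) and the bounds \(\mu\) and \(\nu\mu\). ∎

An outer iteration will take \(O(\sqrt\nu/\gamma^3)\) steps, and each step adds about \(\gamma^4\sqrt\nu\) to the residual. The spare factor \(\gamma\) closes the following induction.

**Theorem 4.6:** Let \(\gamma\) be a sufficiently small constant. Suppose that \((\bar X,\bar S)\) is centered, \(R\) is calibrated at \((\bar X,\mu)\), and
\[
f(\bar X)-f^*\le8\nu\mu,\qquad\bar S\bullet X^*\le4\nu.
\]
Then Step 3 ends after at most \(15\sqrt\nu/\eta\) inner iterations, at a centered pair that satisfies
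\[
\frac{f(X)-f^*}\mu+S\bullet X^*\le4\nu.\tag{20}
\]

*Proof.* Index the iterates by \(j\), with \(X_0=\bar X\). They are all centered by Lemma 4.5, and \(t_j=\sum_{i<j}\theta_i<\frac32\). We prove by induction that
\[
X_j\in\mathcal K_\mu\qquad\text{and}\qquad|r_j(v)|\le\nu\quad\text{for all }v\in\mathcal K_\mu-\mathcal K_\mu.\tag{21}
\]
This holds for \(j=0\). Suppose that it holds up to \(j\). Equation (9) reads
\[
\Big(1-\frac{t_j}2\Big)\bar S\bullet v+\frac{t_j}\mu\nabla f(X_j)\bullet v=S_j\bullet v-r_j(v).\tag{22}
\]
Take \(v=X_j-\bar X\). Then \(S_j\bullet v\le\nu\), and convexity gives \(\nabla f(X_j)\bullet v\ge f(X_j)-f(\bar X)\ge-8\nu\mu\). Since \(1-t_j/2\ge\frac14\), we obtain
\[
\bar S\bullet(X_j-\bar X)\le4(\nu+\nu+12\nu)=56\nu .
\]
Hence \(\bar S\bullet X_j\le57\nu\) and \(g(\bar X)-g(X_j)\le8\nu+28\nu=36\nu\). Summing (17) gives \(\sum_{i<j}\eta^2/(4\theta_i)\le36\nu+1\le37\nu\). By Cauchy–Schwarz,
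\[
j^2\le\sum_{i<j}\theta_i\,\sum_{i<j}\frac1{\theta_i}\le\frac{222\,\nu}{\eta^2},\qquad\text{so}\qquad j\le\frac{15\sqrt\nu}\eta.\tag{23}
\]

Suppose that another inner iteration is performed. Summing (17) gives \(g(X_{j+1})\le g(\bar X)+1\). Since \(X_{j+1}\preceq2X_j\),
\[
\frac{f(X_{j+1})-f^*}\mu\le8\nu+1+\tfrac12\bar S\bullet X_{j+1}\le66\nu .
\]
Thus \(X_{j+1}\in\mathcal K_\mu\). Moreover, (18) applies to each of the first \(j+1\le16\sqrt\nu/\gamma^3\) steps. Therefore
\[
|r_{j+1}(v)|\lesssim\gamma\nu+\gamma^2\sqrt\nu\lesssim\gamma\nu .
\]
We fix \(\gamma\) so small that this bound is at most \(\nu\). This completes the induction, and (23) bounds the number of inner iterations.

At the last iterate, \(1\le t<\frac32\). Take \(v=X-X^*\) in (22). Convexity and (21) give
\[
\frac t\mu\big(f(X)-f^*\big)+S\bullet X^*\le S\bullet X+\Big(1-\frac t2\Big)\bar S\bullet X^*+\nu\le\nu+2\nu+\nu,
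\]
which implies (20). ∎

In the main theorem, an *iteration* is either an inner iteration or a calibration step. We use real arithmetic and, as usual, charge \(O(r^3)\) operations for a symmetric eigendecomposition of order \(r\).

**Theorem 4.7:** Let \(p\) be a trace-convex polynomial in \(k\) letters of degree at most \(d\). Assume (7), let \(B\) be as in Section 3.1, and let \(\nu=(k+\dots+k^{d/2})n\). Algorithm 1 returns a feasible \(X\succ0\) with \(f(X)-f^*\le\varepsilon\) after
\[
O\Big(\sqrt\nu\,\log\frac{\nu B}\varepsilon\Big)
\]
iterations. Each iteration factors one linear system of order \(O(\nu^2)\) and costs \(O(\nu^6)\) operations in total. The constants depend only on \(d\).

*Proof.* We claim that at every visit to Step 1 the pair \((X,S)\) is centered and satisfies (20). At the first visit this follows from (8) at \(X^*\) and from \((X^0)^{-1}\preceq2S^0\).

After \(\mu\) is halved, (20) gives the two inequalities assumed in Theorem 4.6. Lemma 4.3 gives the calibration: in case (b), the first and last iterates of the preceding outer iteration lie in \(\mathcal K_{2\mu}\) by (21). Theorem 4.6 then restores (20), which proves the claim.

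The algorithm stops after \(\lceil\log_2(4\nu/\varepsilon)\rceil\) outer iterations, and then \(f(X)-f^*\le4\nu\mu\le\varepsilon\). Each outer iteration contains \(O(\sqrt\nu)\) iterations, apart from the \(O(\sqrt\nu\log(\nu B))\) calibration steps in the first one.

It remains to count operations. By its construction, \(\Theta_Z\) is a sum of \(O(k^d)\) traces of products of at most \(d\) matrices of order \(n\). Its value, its gradient and the polynomial integral in (10) therefore cost \(O(k^dn^3)\). The form \(H\) is assembled by applying it to \(O(n^2)\) basis matrices, at cost \(O(\nu^4)\) each. System (11) has order \(O(n^2)\).

A calibration step forms and factors the Gram matrix of a basis of \(\hat{\mathcal H}\), at cost \(O(\nu^6)\). Each of its \(O(\nu)\) gradient steps needs one application of \(\Pi\) and one eigendecomposition. These cost \(O(\nu^5)\) altogether. ∎

**Corollary 4.8:** Under the assumptions of Theorem 4.7, with \(k\) and \(d\) fixed, problem \((P)\) is solved to accuracy \(\varepsilon\) in \(O(\sqrt n\log(nB/\varepsilon))\) iterations of \(O(n^6)\) operations each. If \(B\le(n/\varepsilon)^{O(1)}\), this has the same order as the small-update bound \(O(\sqrt n\log(n/\varepsilon))\) for CQSDO.

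## 5. Conclusions

The \(\sqrt n\) complexity of IPMs for CQSDO extends to all trace-convex polynomials of fixed degree in a fixed number of affine images of \(X\), with the same order of work per iteration. Convexity in larger matrix orders makes second differences of the objective a monotone function of a moment matrix of order \(O(n)\), and this order replaces the number of unknowns in the analysis.

The result has limits. Convexity in order \(n\) alone, or on the feasible set alone, is not enough for our proof. The dependence on \(d\) has not been optimized, and the method returns a primal solution without a dual certificate. We also do not construct a self-concordant barrier. Whether the epigraph of every trace-convex polynomial has one with parameter \(O(n)\) is not settled here.
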